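# Common information of bilinear pairs with small mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile of a pair $(x,y)$ lists the possible lengths of one common message and two private messages from which $x$ and $y$ can be recovered separately. We study it for *bilinear pairs*: $x=(v,p)$ and $y=(w,q)$ satisfy $p+q=B(v,w)$, where $B\colon\mathbb F_2^n\times\mathbb F_2^n\to\mathbb F_2^m$ is bilinear. The mutual information of such a pair is $m$. We assume $m_0(\varepsilon)\le m\le\delta(\varepsilon)n$ and determine the profile up to an error $\varepsilon$, after its three natural coordinates are divided by $n$, $n$ and $m$.

In this regime and with this precision:

- We prove that, for every $B$, schemes built from linear subspaces are optimal. The proof rests on an inverse theorem for dense rectangles with a sharp leading constant.
- We compute the profile of a pair of orthogonal subspaces. It is non-convex and bounded by three quadrics.
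- We show, by a probabilistic construction, that edge-transitive graphs attain every shape of the profile, including the worst one.

## 1. Introduction

Suppose that $x$ and $y$ are orthogonal $k$-dimensional subspaces of a much larger space over $\mathbb F_2$. A sender knows both. One receiver must learn $x$ and another must learn $y$. The sender broadcasts a message $c$ and sends private messages $a$ and $b$. Which lengths are enough?

This is the network of Gray and Wyner [GW74]. Gács and Körner [GK73] discovered that mutual information usually cannot be placed in the common message without waste. For individual strings the question was studied in [R00, CMRSV02], where orthogonal subspaces are among the examples. We use the combinatorial formulation of Razenshteyn [R11].

**Definition 1.** A triple $(\alpha,\beta,\gamma)$ of non-negative integers is in the *profile* of a graph $E\subseteq X\times Y$ if $E$ can be covered by $2^\gamma$ rectangles with sides at most $2^\alpha$ and $2^\beta$.

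Razenshteyn showed that the profile of an edge-transitive graph is governed by its densest rectangles, and he bounded these for the Hamming distance graph. He also proved that a random graph has the smallest possible profile. This raises two questions. What do the densest rectangles of an algebraic graph look like? Can a highly symmetric graph be as bad as a random one?

For long sequences of independent samples only the convex hull of the profile matters, and balanced expanders are essentially the worst case [MR26]. The non-convex part is more delicate. For a point and a line in a finite plane it depends on the arithmetic of the field [R25].

We answer both questions for bilinear graphs with small mutual information. For a bilinear map $B\colon\mathbb F_2^n\times\mathbb F_2^n\to\mathbb F_2^m$, put $X=Y=\mathbb F_2^n\times\mathbb F_2^m$ and
$$E_B=\{((v,p),(w,q)) : p+q=B(v,w)\}.$$
This graph has degree $2^n$ and $2^{2n+m}$ edges. We record a triple by its slack in the three counting bounds:
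$$t_1=\beta+\gamma-(n+m),\qquad t_2=\alpha+\gamma-(n+m),\qquad t_3=\alpha+\beta+\gamma-(2n+m).$$
These are the coordinates of the tension region of [PP14]. Let $\mathcal P(B)$ denote the profile of $E_B$ in these coordinates.

For subspaces $V,W\subseteq\mathbb F_2^n$, write $B(V,W)$ for the span of the values of $B$ on $V\times W$. Define
$$\mathcal L(B)=\{t\in\mathbb R^3:\ \exists V,W\quad \operatorname{codim}V\le t_1,\ \operatorname{codim}W\le t_2,\ \dim B(V,W)\le t_3\}.$$
Our main result (Theorem 3, with Proposition 2) is that $\mathcal P(B)$ and $\mathcal L(B)$ agree up to errors $(\varepsilon n,\varepsilon n,\varepsilon m+5)$ whenever $m+3\le\delta(\varepsilon)n$.

Three earlier results are closest to ours.

- *Approximate duality* [BZ11] follows, in the relevant range, from the polynomial Freiman–Ruzsa theorem [GGMT25]. It finds a large monochromatic rectangle for one biased bilinear form. Each use costs a constant fraction of $n$, so it handles boundedly many forms. We need up to $\delta n$ forms at once.
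- The comparison of analytic rank and slice rank [CM22, AKZ21] treats vector-valued maps, and we follow the outline of [CM22] in one step. That comparison concerns uniform inputs and controls only $t_1+t_2+t_3$, up to a constant factor. We need arbitrary rectangles, and $t_3$ on its own up to a factor $1+\varepsilon$.
- Li's two-source extractors [L26] can be put in place of $B$. In our regime this gives polynomial-time graphs with nearly minimal profile. It does not supply edge-transitivity.

Some restriction on $m$ is necessary, since subspace schemes can fail to be optimal when $m=n$. We do not settle whether an edge-transitive graph can have minimal profile for $m=n$, which is the regime of [R11].

Section 2 describes subspace schemes. Section 3 proves the inverse theorem, and Section 4 applies it to graphs, strings and random variables. Section 5 solves the problem about orthogonal subspaces. Section 6 builds edge-transitive graphs with a prescribed profile. Logarithms are binary.

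## 2. Profile and subspace schemes

We begin with two simple observations.

**Proposition 1.** *The graph $E_B$ is edge-transitive.*

*Proof.* For any $v_0,w_0,u$, the maps
$$(v,p)\mapsto(v+v_0,\ p+B(v+v_0,w_0)+u),\qquad (w,q)\mapsto(w+w_0,\ q+B(v_0,w)+u)$$
form an automorphism. It sends the zero edge to $((v_0,B(v_0,w_0)+u),(w_0,u))$, and every edge has this form. ∎

**Proposition 2.** *Every integer point $t\in\mathcal L(B)$ with $t\le(n,n,m)$ belongs to $\mathcal P(B)$.*

*Proof.* Choose $V,W$ of codimensions exactly $t_1,t_2$, and $U\supseteq B(V,W)$ of dimension exactly $t_3$. Fix a representative in every coset of $V$ and of $W$. Given an edge, let $v_0$ and $w_0$ be the representatives of $v$ and $w$, and put
$$p'=p+B(v,w_0),\qquad q'=q+B(v_0,w+w_0).$$
Then $p'+q'=B(v+v_0,w+w_0)\in U$.

The common message consists of $v_0$, $w_0$ and the coset $p'+U=q'+U$. It has $t_1+t_2+m-t_3$ bits. The first private message gives the positions of $v$ and $p'$ in their cosets, in $n-t_1+t_3$ bits. The second does the same for $w$ and $q'$, in $n-t_2+t_3$ bits. These lengths have slack $t$. ∎

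The set $\mathcal L(B)$ has a more symmetric description. Put $F(v,w,\xi)=\langle\xi,B(v,w)\rangle$. A *zero block* is a triple of subspaces $(V,W,\Xi)$ on whose product $F$ vanishes, that is, $B(V,W)\subseteq\Xi^\perp$. Thus $\mathcal L(B)$ is the upward closure of the set of codimension triples of zero blocks.

## 3. Dense rectangles in $E_B$

The rectangles of Proposition 2 have density $2^{-\dim U}$. We now show that, as long as the density is not too small, it is always explained by subspaces.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is $\delta=2^{-O(\varepsilon^{-6})}$ such that the following holds for all $n$, $m$ and $B$. Let $(v,p)$ and $(w,q)$ be independent random variables with*
$$\Pr[p+q=B(v,w)]\ge2^{-d},\qquad d+2\le\delta n.$$
*Then there are subspaces $V,W$ and vectors $v_0,w_0$ such that*
$$\Pr[v\in v_0+V]\ge2^{-\varepsilon n},\qquad \Pr[w\in w_0+W]\ge2^{-\varepsilon n},\qquad \dim B(V,W)\le(1+\varepsilon)(d+2).$$

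The proof has two parts. First we find subspaces on which many of the forms $B_\xi=\langle\xi,B\rangle$ have low rank. Then we show that many forms of low rank force a zero block.

Call a random vector *$\lambda$-spread in $V$* if it lies in one coset of $V$, and every affine subspace of codimension $j$ in that coset has probability at most $2^{-\lambda j}$. The first part uses the following lemma. It adapts the iterated sums of [BZ11] and the flattening argument of [BG08].

**Lemma 1.** *For $\lambda,\theta\in(0,1]$ there is an even $s=2^{O(1/(\lambda\theta))}$ such that the following holds for $n\ge s$. Let $v,w\in\mathbb F_2^n$ be independent and $\lambda$-spread in $V$ and $W$. Let $M$ be a bilinear form of rank $r$ on $V\times W$. Then for all functions $f,g$ with values in $[-1,1]$,*
$$\bigl|\mathrm E\,f(v)g(w)(-1)^{M(v,w)}\bigr|^{s^2}\le2^{\theta n-r/2}.$$

The second part is the next theorem. Its key feature is that the bound on $\dim B(V',W')$ does not involve $\rho$, which will be much larger than $d$.

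**Theorem 2.** *Let $B\colon V\times W\to\mathbb F_2^m$ be bilinear, and let $d,\rho>0$ and $\varepsilon\in(0,1]$. Suppose that $\operatorname{rank}B_\xi\le\rho$ for at least $2^{m-d}$ vectors $\xi\in\mathbb F_2^m$. Then there are subspaces $V'\subseteq V$ and $W'\subseteq W$, each of codimension at most $2^{17}\rho/\varepsilon^4$, with $\dim B(V',W')\le(1+\varepsilon)d$.*

Its proof finds a zero block over a larger field. To return to $\mathbb F_2$ we use a form of Kempf's uniqueness argument [K78], which Derksen applied to tensors [D22].

**Lemma 2.** *Suppose that a trilinear form over $\mathbb F_2$ has a zero block with codimensions $(e_1,e_2,e_3)$ over a finite extension field. Let $\omega>0$, $0<\eta<1/2$ and $\Gamma=\omega(e_1+e_2)+e_3$. Then the form has a zero block over $\mathbb F_2$ with codimensions at most*
$$\frac{\Gamma}{\omega\eta^2},\qquad\frac{\Gamma}{\omega\eta^2},\qquad\frac{\Gamma}{(1-2\eta)^2}.$$

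Both lemmas are proved in the Appendix.

We also need Bézout's inequality with multiplicities [F98, §§12.3–12.4]. If polynomials $f_1,\dots,f_m$ in $m$ variables have finitely many common zeros over an algebraically closed field, then
$$\sum_{\xi}\ \prod_{i=1}^m\operatorname{ord}_\xi f_i\ \le\ \prod_{i=1}^m\deg f_i. \tag{1}$$
Here the sum runs over the common zeros, and $\operatorname{ord}$ is the order of vanishing.

*Proof of Theorem 2.* Put $\eta=\varepsilon/16$ and $R=\lfloor\rho/\eta\rfloor$. Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. Let $e$ be the codimension of the variety
$$Z=\{\xi\in\mathbb K^m:\operatorname{rank}B_\xi\le R\}.$$

*Step 1: $e\le d/(1-2\eta)$.* The variety $Z$ is cut out by the minors of size $R+1$, which have degree $R+1$. Suppose $\operatorname{rank}B_\xi\le\rho$, and expand such a minor of $B_\xi+B_h$ by linearity in each row. Every term that takes more than $\rho$ rows from $B_\xi$ is zero. So the minor vanishes at $\xi$ to order at least $R+1-\rho\ge(1-\eta)(R+1)$.

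We choose linear combinations $f_1,\dots,f_e$ of the minors so that the zero set of $f_1,\dots,f_j$ has dimension at most $m-j$. This can be done one at a time. For $j<e$, no component of dimension $m-j$ lies in $Z$. As $\mathbb K$ is infinite, some combination of the minors is then not identically zero on any of these components.

In the same way we choose $f_{e+1},\dots,f_m$ among the linear combinations of the polynomials $\xi_i^2-\xi_i$, whose common zero set is finite. The whole system has finitely many zeros, and they include every $\xi\in\mathbb F_2^m$ with $\operatorname{rank}B_\xi\le\rho$. By (1),
$$2^{m-d}\bigl((1-\eta)(R+1)\bigr)^e\le(R+1)^e\,2^{m-e}.$$
Since $1-\eta\ge2^{-2\eta}$, we get $e(1-2\eta)\le d$.

*Step 2: a zero block over $\mathbb K$.* Take a component $Z_0$ of $Z$ of dimension $m-e$. Let $\xi_0\in Z_0$ have the largest rank $r\le R$. Choose bases in which $B_{\xi_0}=\operatorname{diag}(I_r,0)$.

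For $i,j>r$, consider the minor with rows $1,\dots,r,i$ and columns $1,\dots,r,j$. It vanishes on $Z_0$, and its differential at $\xi_0$ is $\xi\mapsto(B_\xi)_{ij}$. Hence the two kernels of $B_{\xi_0}$ and the tangent space of $Z_0$ at $\xi_0$ form a zero block. Its codimensions are at most $(R,R,e)$, and it is defined over a finite extension of $\mathbb F_2$.

*Step 3: descent.* Apply Lemma 2 with $\omega=\eta^2d/\rho$. Then
$$\Gamma\le2\eta d+\frac d{1-2\eta}\le\frac d{(1-2\eta)^2}.$$
The first two codimensions are at most $2\rho/\eta^4=2^{17}\rho/\varepsilon^4$. The third is at most $d/(1-2\eta)^4\le d/(1-\varepsilon/2)\le(1+\varepsilon)d$. ∎

*Proof of Theorem 1.* Put $\lambda=\varepsilon/2$ and $\theta=\varepsilon^5/2^{21}$. Take $s$ from Lemma 1, and put $\delta=\theta/s^2$. The hypothesis gives $n\ge2/\delta\ge s$.

We first split the values of $v$ into spread pieces. Let $S$ be the set of values not yet used. While $\Pr[v\in S]\ge2^{-d-2}$, choose an affine subspace $\Lambda$ that maximizes
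$$\Pr[v\in S\cap\Lambda]\cdot2^{\lambda\operatorname{codim}\Lambda},$$
and make $S\cap\Lambda$ a new piece. By maximality, this piece has probability at least $2^{-d-2-\lambda n}$, and $v$ conditioned on it is $\lambda$-spread in the direction space of $\Lambda$. Do the same for $w$.

The unused values on the two sides have total probability less than $2^{-d-1}$. So there is a pair of pieces on which $p+q=B(v,w)$ holds with conditional probability at least $2^{-d-1}$. Condition on this pair, and let $V_0,W_0$ be its direction spaces.

Put $f_\xi(v)=\mathrm E[(-1)^{\langle\xi,p\rangle}\mid v]$ and $g_\xi(w)=\mathrm E[(-1)^{\langle\xi,q\rangle}\mid w]$. By Fourier inversion,
$$2^{-d-1}\le2^{-m}\sum_{\xi\in\mathbb F_2^m}\mathrm E\,f_\xi(v)g_\xi(w)(-1)^{B_\xi(v,w)}.$$
Each term is at most $1$, so at least $2^{m-d-2}$ terms are at least $2^{-d-2}$. By Lemma 1, the corresponding forms have rank at most
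$$2\theta n+2s^2(d+2)\le4\theta n$$
on $V_0\times W_0$.

Theorem 2, with $d+2$ and $\rho=4\theta n$, gives $V\subseteq V_0$ and $W\subseteq W_0$ with $\dim B(V,W)\le(1+\varepsilon)(d+2)$. Their codimensions in $V_0$ and $W_0$ are at most $\varepsilon n/4$. Hence some coset of $V$ has unconditional probability at least
$$2^{-d-2-\lambda n-\varepsilon n/4}\ge2^{-\varepsilon n}.$$
The same holds for $W$. ∎

## 4. The profile of a bilinear graph

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is $\delta=2^{-O(\varepsilon^{-6})}$ with the following property. Suppose that a rectangle with sides at most $2^\alpha$ and $2^\beta$ contains at least $2^\sigma$ edges of $E_B$. Put*
$$t=(n+\beta-\sigma,\ n+\alpha-\sigma,\ \alpha+\beta-\sigma).$$

1. *If $t_3+3\le\delta n$, then $\bigl(t_1+\varepsilon n,\ t_2+\varepsilon n,\ (1+\varepsilon)t_3+5\bigr)\in\mathcal L(B)$. Here $m$ is arbitrary.*
2. *If $m+3\le\delta n$, then $t+(\varepsilon n,\ \varepsilon n,\ \varepsilon m+5)\in\mathcal L(B)$.*

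*In particular, both statements hold for every $t\in\mathcal P(B)$.*

*Proof.* Take $\delta\le\varepsilon/2$ from Theorem 1 applied with $\varepsilon/2$. Counting edges shows that $t\ge0$.

Call a vector $v$ *heavy* if it is the first component of more than $2^{t_3+2}$ left vertices of the rectangle. There are at most $2^{\alpha-t_3-2}$ heavy vectors. Every right vertex has exactly one neighbour with a given first component. So the vertices with heavy $v$ meet at most $2^{\sigma-2}$ edges of the rectangle. Delete these vertices, and do the same on the right.

At least $2^{\sigma-1}$ edges remain. The remaining rectangle has density at least $2^{-t_3-1}$, and its left side has at least $2^{\alpha-t_3-1}$ vertices. Under the uniform distribution on that side, each $v$ has probability at most $2^{2t_3+3-\alpha}$.

Apply Theorem 1 to the uniform distributions on the two sides, with $d=t_3+1$. Since $\alpha=n-t_1+t_3$, we obtain
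$$\dim V\ge\alpha-2t_3-3-\varepsilon n/2\ge n-t_1-\varepsilon n,$$
and similarly for $W$. Also $\dim B(V,W)\le(1+\varepsilon/2)(t_3+3)\le(1+\varepsilon)t_3+5$. This proves the first statement.

The second follows from the first when $t_3\le m$. When $t_3>m$ it is trivial, because $(0,0,m)\in\mathcal L(B)$.

Finally, one of the $2^\gamma$ rectangles in a cover contains at least $2^{2n+m-\gamma}$ edges. For $\sigma=2n+m-\gamma$, the vector $t$ is the slack of $(\alpha,\beta,\gamma)$. ∎

**Remark.** The smallness assumptions cannot be dropped. Let $m=n$, and let $B$ be the coordinatewise product. A diagonal tensor has full slice rank [ST16], so $t_1+t_2+t_3\ge n$ on $\mathcal L(B)$. Now take the rectangle in which $p=q=0$ and both $v$ and $w$ have Hamming weight $n/3$. Up to $o(n)$ terms, $\alpha=\beta=(\log3-2/3)n$ and $\sigma=n\log3$. This gives $t_1+t_2+t_3<0.92n$ for large $n$.

To compare profiles of different sizes, we write $\bar t=(t_1/n,t_2/n,t_3/m)$ and $\mathbf 1=(1,1,1)$.

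**Definition 2.** A *shape* is an upward closed set $T\subseteq[0,\infty)^3$ that contains the three unit vectors. A set $Q$ is *$\varepsilon$-close* to $T$ if both of the following hold:

- $\bar t+\varepsilon\mathbf 1\in T$ for every $t\in Q$;
- for every $\tau\in T$ there is $t\in Q$ with $\bar t\le\tau+\varepsilon\mathbf 1$.

The unit vectors correspond to three schemes that always work: the common message is $x$, is $y$, or is empty.

**Corollary 1.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that the following holds for $20/\varepsilon\le m\le\delta n$. If $\mathcal L(B)$ is $(\varepsilon/2)$-close to a shape $T$, then $\mathcal P(B)$ is $\varepsilon$-close to $T$.*

*Proof.* The first condition follows from Theorem 3 with $\varepsilon/4$, since $5\le\varepsilon m/4$. For the second, every point of $\mathcal L(B)$ dominates a point of $\mathcal P(B)$ by Proposition 2. ∎

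The same description holds for the other two notions of profile. For an edge $(x,y)$ and a string $z$, put
$$t(z)=\bigl(n-C(x\mid y,z),\ n-C(y\mid x,z),\ I(x:y\mid z)\bigr),$$
where all Kolmogorov complexities are conditional on $B$. For a uniformly random edge $(\mathsf X,\mathsf Y)$ and a finite-valued random variable $\mathsf Z$, define $t(\mathsf Z)$ by the same formula with Shannon entropies.

**Proposition 3.** *Let $m+3\le\delta n$, with $\delta$ as in Theorem 3. There is a vector $\Delta=(\varepsilon n,\varepsilon n,\varepsilon m)+O(\log n)\mathbf 1$ such that:*

1. *$t(z)+\Delta\in\mathcal L(B)$ for every edge and every string $z$. Conversely, if $C(x,y)\ge2n+m-O(\log n)$ and $t\in\mathcal L(B)$, then $t(z)\le t+O(\log n)\mathbf 1$ for some $z$.*
2. *$t(\mathsf Z)+\Delta\in\operatorname{conv}\mathcal L(B)$ for every $\mathsf Z$. Conversely, if $t\in\operatorname{conv}\mathcal L(B)$, then $t(\mathsf Z)\le t$ for some $\mathsf Z$.*

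*Proof.* For the converse statements, take the common message of Proposition 2 and apply the chain rule. Time sharing gives the convex hull.

Given $z$, consider the rectangle of all $(x',y')$ with $C(x'\mid z)\le C(x\mid z)$ and $C(y'\mid z)\le C(y\mid z)$. Its edges can be enumerated from $z$ and $O(\log n)$ further bits. So it has at least $2^{C(x,y\mid z)-O(\log n)}$ edges, and Theorem 3 applies.

Given $\mathsf Z$, put $J=\min\{n+m,\lceil-\log\Pr[\mathsf X\mid\mathsf Z]\rceil\}$, and define $J'$ in the same way for $\mathsf Y$. For each value of $(\mathsf Z,J,J')$, the edge lies in a rectangle with sides at most $2^J$ and $2^{J'}$. Apply Theorem 3 with $\sigma$ equal to the entropy of the edge given this value. Then average, using
$$\mathrm EJ\le H(\mathsf X\mid\mathsf Z)+1,\qquad \mathrm EJ'\le H(\mathsf Y\mid\mathsf Z)+1,\qquad \mathrm E\sigma\ge H(\mathsf X,\mathsf Y\mid\mathsf Z)-O(\log n).\qquad ∎$$

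## 5. The profile of orthogonal subspaces

We return to the opening problem. Let $v$ be a $k\times\ell$ matrix, let $w$ be an $\ell\times k$ matrix, and put $B(v,w)=vw$. Then $n=k\ell$ and $m=k^2$.

Identify $x=(v,p)$ with the row space of $(v\mid p\mid I_k)$, and $y=(w,q)$ with the row space of $(w^{\mathsf T}\mid I_k\mid q^{\mathsf T})$. These are the $k$-dimensional subspaces of $\mathbb F_2^{\ell+2k}$ that project onto a fixed block of $k$ coordinates. The equation $p+q=vw$ says exactly that $x\perp y$.

**Theorem 4.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that, for $20/\varepsilon\le k\le\delta\ell$, the profile of this graph is $\varepsilon$-close to the following shape. It is the upward closure of the set of $\tau\in[0,1]^3$ that satisfy at least one of*
$$\tau_1\ge(1-\tau_2)(1-\tau_3),\qquad\tau_2\ge(1-\tau_1)(1-\tau_3),\qquad\tau_3\ge(1-\tau_1)(1-\tau_2).$$

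We use a theorem of Bondy, Shen, Thomassé and Thomassen [BSTT06]. A tripartite graph contains a triangle if its three edge densities satisfy
$$d_1d_2+d_3>1,\qquad d_2d_3+d_1>1,\qquad d_3d_1+d_2>1.$$
The reduction to graphs is the leading-term argument of [ST16].

*Proof.* By Corollary 1 it is enough to study $\mathcal L(B)$. The trilinear form is
$$F=\sum_{i,h,j}v_{ih}w_{hj}\xi_{ij}.$$
Its variables are the edges of a complete tripartite graph with parts of sizes $k,\ell,k$. Its monomials are the triangles.

Give the vertices real labels $\pi(\cdot)$ that are linearly independent over $\mathbb Q$. Give the edges $ih$, $hj$, $ij$ the weights $\pi(i)-\pi(h)$, $\pi(h)-\pi(j)$, $\pi(j)-\pi(i)$. All these weights are distinct, and every triangle has total weight zero. The *leading edge* of a nonzero matrix is the heaviest edge in its support. By Gaussian elimination, the number of leading edges of a subspace equals its dimension.

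Let $(V,W,\Xi)$ be a zero block with normalized codimensions $\tau$. Suppose that the leading edges of some $v\in V$, $w\in W$, $\xi\in\Xi$ form a triangle. Every other triple of edges from their supports has negative total weight, so it is not a triangle. Then $F(v,w,\xi)=1$, a contradiction. Thus the leading edges form a triangle-free graph with densities $1-\tau_i$. By [BSTT06], one of the three inequalities holds.

Conversely, let $\tau\in[0,1]^3$ satisfy, say, the third inequality. Join the whole middle part to $\lfloor(1-\tau_1)k\rfloor$ vertices of the first part and to $\lfloor(1-\tau_2)k\rfloor$ vertices of the last part. Between the first and last parts, take every edge except those that join two chosen vertices. This graph has no triangles. Its edges therefore span a zero block with normalized codimensions at most $\tau+\mathbf 1/k$. The other two cases are the same with the parts permuted, since $\ell\ge k$. ∎

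This shape meets the diagonal at $(3-\sqrt5)/2=0.381\ldots$, whereas its convex hull is $\{\tau\ge0:\tau_1+\tau_2+\tau_3\ge1\}$. That hull is the smallest one a shape can have. So orthogonal subspaces are asymptotically a worst pair for Shannon entropy, although a single pair of them admits many non-trivial schemes.

## 6. An edge-transitive pair with a prescribed profile

We now show that, in our regime, edge-transitivity places no restriction on the shape.

**Theorem 5.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. For every shape $T$ and all $m,n$ with $256/\varepsilon^3\le m\le\delta n$, there is a bilinear map $B$ such that the profile of the edge-transitive graph $E_B$ is $\varepsilon$-close to $T$.*

*Proof.* Let $F=\sum b_{ijl}v_iw_j\xi_l$, with indices starting from $1$. Put $b_{ijl}=0$ if $(i/n,j/n,l/m)\in T$. Choose the other coefficients uniformly and independently. Let $\eta=\varepsilon/2$. By Corollary 1, it is enough to show that $\mathcal L(B)$ is $\eta$-close to $T$ with positive probability.

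If $\tau\in T$, the coordinates with $i\ge\tau_1n$, $j\ge\tau_2n$, $l\ge\tau_3m$ span a zero block. Its normalized codimensions are at most $\tau$.

Now fix subspaces $(V,W,\Xi)$ with codimension triple $e$ such that $\tau=\bar e+\eta\mathbf 1\notin T$. Every coordinate of $\tau$ is less than $1$. All coefficients in the box $i\le\tau_1n$, $j\le\tau_2n$, $l\le\tau_3m$ are random. The projections of $V$, $W$, $\Xi$ to the sides of this box have dimensions at least $\lfloor\eta n\rfloor$, $\lfloor\eta n\rfloor$, $\lfloor\eta m\rfloor$.

Fix the coefficients outside the box. Then $(V,W,\Xi)$ is a zero block only if the remaining coefficients satisfy a linear system of rank at least
$$\lfloor\eta n\rfloor^2\lfloor\eta m\rfloor\ge\eta^3n^2m/8\ge4n^2.$$
There are at most $2^{3n^2}$ triples of subspaces. So with probability at least $1-2^{-n^2}$, none of the triples under consideration is a zero block. ∎

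The smallest shape is $T_{\min}=\{\tau\ge0:\max_i\tau_i\ge1\}$. It corresponds to the minimal profile of [CMRSV02, R11].

Fix a rational $\varepsilon$, and let $m,n$ be as in Theorem 5. Take the first $B$ for which $\mathcal L(B)$ is $(\varepsilon/2)$-close to $T_{\min}$. It has complexity $O(\log n)$ and can be found in space polynomial in $n$. Up to $O(\log n)$ terms, a typical edge has $C(x\mid y)=C(y\mid x)=n$ and $I(x:y)=m$. By Proposition 3, and again up to $O(\log n)$ terms, every string $z$ satisfies
$$C(x\mid y,z)\le\varepsilon n,\qquad\text{or}\qquad C(y\mid x,z)\le\varepsilon n,\qquad\text{or}\qquad I(x:y\mid z)\ge(1-\varepsilon)m.$$
Given the $n^2m$ coefficients of $B$, edges can be recognized and sampled in polynomial time. We do not know how to find these coefficients in deterministic polynomial time.

**Remark.** For $m_0(\varepsilon)\le m\le\delta(\varepsilon)n$, such a pair can also be obtained by adding independent noise to a uniform $x$, as in the fixed-distance graph of [R11]. Let $Q\colon\mathbb F_2^n\to\mathbb F_2^m$ be a random quadratic map, and put $y=x+(u,Q(u))$ with $u$ uniform. The substitution $p\mapsto p+Q(v)$, $q\mapsto q+Q(w)$ turns this graph into $E_B$ for a uniformly random alternating $B$. Any two subspaces of dimension at least $\eta n$ contain subspaces of dimension $\lfloor\eta n/2\rfloor$ that meet only in zero. On their product $B$ is uniformly random, so the union bound above applies with a larger constant.

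## Appendix. Flattening and descent

For a probability measure $\nu$, write $\|\nu\|^2=\sum_x\nu(x)^2$. We use the following published result.

**Fact.** *There is an absolute constant $C_0\ge1$ with this property. Let $\nu$ be a probability measure on a finite $\mathbb F_2$-space, let $K\ge2$, and suppose $\|\nu*\nu\|^2\ge\|\nu\|^2/K$. Then some subspace $H$ with $|H|\le K^{C_0}/\|\nu\|^2$ has a coset of measure at least $K^{-C_0}$.*

It combines two theorems. The weighted Balog–Szemerédi–Gowers lemma [T15, §1.4] gives a set $A$ with $|A+A|\le K^{O(1)}|A|$ and $|A|\le K^{O(1)}/\|\nu\|^2$, a translate of which has measure at least $K^{-O(1)}$. By [GGMT25, Theorem 1.2], a set with $|A+A|\le L|A|$ is covered by at most $2L^{12}$ cosets of a subspace of size at most $|A|$.

*Proof of Lemma 1.* Translating $v$ and $w$ changes $M(v,w)$ by terms that can be absorbed into $f$ and $g$. So we may assume $v\in V$ and $w\in W$. Put
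$$\kappa=\frac{\lambda\theta}{2C_0},\qquad J=\lceil1/\kappa\rceil,\qquad s=2^J,\qquad K=2^{\kappa n}.$$
Since $n\ge s$, we have $K\ge2$.

Let $\mu$ be the law of $v$, and let $N_i=\|\mu^{*2^i}\|^2$. The sequence $N_i$ is non-increasing and lies in $[2^{-n},1]$. Hence $N_{i+1}\ge N_i/K$ for some $i<J$. The Fact, applied to $\mu^{*2^i}$, gives a subspace $H\subseteq V$.

The measure $\mu^{*2^i}$ is an average of translates of $\mu$. So some coset of $H$ has $\mu$-measure at least $K^{-C_0}$. Since $\mu$ is $\lambda$-spread, $|V|/|H|\le K^{C_0/\lambda}$. Therefore
$$\|\mu^{*s}\|^2\le N_i\le\frac{K^{C_0}}{|H|}\le\frac{K^{2C_0/\lambda}}{|V|}=\frac{2^{\theta n}}{|V|}. \tag{2}$$
The law of $w$ satisfies the same bound with $W$ in place of $V$.

Let $D$ be the absolute value of the expectation in the lemma. Let $\hat v$ and $\hat w$ be sums of $s$ independent copies of $v$ and of $w$. As $s$ is even, Jensen's inequality gives
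$$D^s\le\mathrm E_v\Bigl(\mathrm E_w\,g(w)(-1)^{M(v,w)}\Bigr)^s\le\mathrm E_{\hat w}\Bigl|\mathrm E_v(-1)^{M(v,\hat w)}\Bigr|.$$
A second application gives $D^{s^2}\le\mathrm E(-1)^{M(\hat v,\hat w)}$.

The matrix $(-1)^M$ on $V\times W$ is the tensor product of a Hadamard matrix of order $2^r$ and an all-ones matrix. Its operator norm is $\sqrt{|V||W|}\,2^{-r/2}$. Together with (2), this yields $D^{s^2}\le2^{\theta n-r/2}$. ∎

*Proof of Lemma 2.* We work over the finite extension field. A *weighting* of a vector space is a function $\varphi$ with values in $[0,1]$ such that $\{\varphi\le a\}$ is a subspace for every $a\ge0$. A basis is *adapted* to $\varphi$ if each of these subspaces is spanned by basis vectors. The weight of a vector is then the largest weight of a basis vector in its support. For an adapted basis $(u_i)$, put
$$\|\varphi\|^2=\sum_i\varphi(u_i)^2.$$
This does not depend on the choice of the basis. Any two chains of subspaces have a common adapted basis, and so do any two weightings.

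Call a triple of weightings a *cover* of the form $F$ if
$$F(v,w,\xi)\ne0\ \Longrightarrow\ \varphi_1(v)+\varphi_2(w)+\varphi_3(\xi)\ge1.$$
By trilinearity, it is enough to check this on adapted bases. The *cost* of a cover is
$$\omega\|\varphi_1\|^2+\omega\|\varphi_2\|^2+\|\varphi_3\|^2.$$
The indicators of the complements of the three subspaces in the given zero block form a cover of cost $\Gamma$. A cheapest cover exists, because there are finitely many bases and the weights range over a compact set.

The cheapest cover is unique. Indeed, given two different covers, choose common adapted bases and average the weights of the basis vectors. The result is a cover. By strict convexity, its cost is less than the average of the two costs.

Since $F$ is defined over $\mathbb F_2$, the Frobenius automorphism maps covers to covers of the same cost. It therefore fixes the cheapest cover. So the subspaces
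$$\{\varphi_1\le\eta\},\qquad\{\varphi_2\le\eta\},\qquad\{\varphi_3<1-2\eta\}$$
of that cover are Frobenius-invariant, and hence are defined over $\mathbb F_2$. They form a zero block, because the weights on their product sum to less than $1$. Their codimensions are at most $\|\varphi_1\|^2/\eta^2$, $\|\varphi_2\|^2/\eta^2$ and $\|\varphi_3\|^2/(1-2\eta)^2$. The cost is at most $\Gamma$, so the stated bounds follow. ∎
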